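# THE OPTIMAL ERROR EXPONENT OF RADIAL KERNEL DISCRIMINATION RULES: A THRESHOLD AT CODIMENSION TWO

Claude

*Autonomous unpublished manuscript*

> Let $L_n$ be the probability of error of the two-class kernel rule on $R^d$, $d\ge3$, and let $L^*$ be the Bayes error. The kernel is nonnegative, radially nonincreasing and integrable, possibly unbounded, and $h\to0$, $nh^d\to\infty$. If the observation has a density, then $P(L_n-L^*>\varepsilon)\le(1-\varepsilon^2)^{n/2+o(n)}$, and no consistent rule has a better worst-case exponent. We determine when this exponent survives if the observation is only absolutely continuous with respect to $s$-dimensional Hausdorff measure. Bounded kernels lose it for every $s<d$. The Yukawa kernel with $h=n^{-o(1)}$ keeps it for every $s>d-2$. For $s\le d-2$, nonincreasing bandwidths and $\varepsilon\le1/25$, every kernel loses it. When $h=n^{-b+o(1)}$, $0\le b<1/d$, and $\varepsilon\le1/25$, the threshold is $(d-2)/(1-2b)$, and we find the best exponent for every $s$ up to factors polynomial in $d$.

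*Key words and phrases.* Nonparametric discrimination, kernel rule, exponential convergence, Hausdorff dimension, maximum principle.

## 1. Introduction.

Devroye (1983) proved that kernel density estimates converge exponentially in $L_1$ under minimal conditions on the bandwidth. He deduced complete consistency of the kernel discrimination rule, even with unbounded kernels, provided that the observation has a density. We find the best exponential rate in the latter result for radially nonincreasing kernels, and determine how much of the density assumption this rate requires.

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent with law $P$ on $R^d\times\{-1,1\}$. Let $\mu$ be the law of $X$, and let $m(x)=E(Y\mid X=x)$. Put
$$S_n(x)=\sum_{i=1}^nY_iK((x-X_i)/h).$$
The kernel rule is $g_n(x)=1$ if $S_n(x)\ge0$, and $g_n(x)=-1$ otherwise. Its conditional probability of error satisfies
$$L_n-L^*=\int_{A_n}|m|\,d\mu,\qquad A_n=\{x:g_n(x)m(x)<0\}.$$

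**Throughout, $d\ge3$, $h=h_n\to0$ and $nh^d\to\infty$. A kernel is a function $K(x)=k(|x|)$, where $k\ge0$ is nonincreasing and $0<\int K<\infty$.** We set $K(0)=k(0+)\le\infty$. Note that $r^dk(r)$ is bounded.

For $0<s\le d$, let $\mathcal M_s$ be the class of all $\mu$ such that
$$\sup_{r>0}r^{-s}\mu(B(x,r))<\infty\quad\text{for $\mu$-almost all }x,$$
where $B(x,r)$ is the open ball. These are the laws that are absolutely continuous with respect to $s$-dimensional Hausdorff measure (see Mattila, 1995, Chapter 6). In particular, $\mathcal M_d$ consists of the laws with a density. Such laws have no atoms, so the value $K(0)$ does not affect $L_n$.

For $0<\varepsilon<1$, define
$$\mathcal E(P,\varepsilon)=\liminf_n-\frac1n\log P(L_n-L^*>\varepsilon),\qquad \mathcal E_s(K,\varepsilon)=\inf_{P:\ \mu\in\mathcal M_s}\mathcal E(P,\varepsilon).$$
The benchmarks for these exponents are
$$I_1(P,\varepsilon)=\inf\Big\{-\log\Big(1-\int_A(1-\sqrt{1-m^2})\,d\mu\Big):\int_A|m|\,d\mu>\varepsilon\Big\}$$
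and $\Phi_1(\varepsilon)=-\frac12\log(1-\varepsilon^2)$, which is the infimum of $I_1(P,\varepsilon)$ over $P$. When $|m|<1$, no consistent rule has an exponent above $I_1$ (Lemma 1).

We call $K$ *efficient on $\mathcal M_s$* if $\mathcal E(P,\varepsilon)\ge I_1(P,\varepsilon)$ for all $\varepsilon$ and all $P$ with $\mu\in\mathcal M_s$. In that case $\mathcal E_s(K,\varepsilon)=\Phi_1(\varepsilon)$. The *Yukawa kernel* is
$$G(x)=\int_0^\infty(4\pi t)^{-d/2}e^{-t-|x|^2/(4t)}\,dt,$$
which equals $e^{-|x|}/(4\pi|x|)$ when $d=3$.

**THEOREM 1.**

(i) *Every kernel is efficient on $\mathcal M_d$.*

(ii) *If $s>d-2$ and $h=n^{-o(1)}$, then $G$ is efficient on $\mathcal M_s$.*

(iii) *If $s<d$ and $k(r)=o(r^{2-d})$ as $r\to0$, in particular if $K$ is bounded, then $\mathcal E_s(K,\varepsilon)<\Phi_1(\varepsilon)$ for all $0<\varepsilon<1$.*

(iv) *If $s\le d-2$ and $h_n$ is nonincreasing, then $\mathcal E_s(K,\varepsilon)<\Phi_1(\varepsilon)$ for every kernel and all $0<\varepsilon\le1/25$.* □

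Thus the density assumption can be relaxed by any amount short of two dimensions, and only by using a singular kernel. Section 3 treats polynomial bandwidths and measures the loss below the threshold.

For singular $\mu$, weak consistency goes back to Devroye and Wagner (1980) and Spiegelman and Sacks (1980). The best published exponent that we know is $\varepsilon^2/(32\rho^2)$, for regular (hence bounded) kernels. Here $\rho$ is a covering constant whose standard bounds are exponential in $d$ (Devroye and Krzyżak, 1989; Devroye, Györfi and Lugosi, 1996, Theorem 10.1).

With a density, dimension-free exponents follow from bounded differences (Devroye, 1991). Part (i) is the counterpart for discrimination of Louani's (2000) large deviation theorem for the $L_1$ error, and serves as our baseline. Exponential bounds under margin and smoothness or entropy conditions are given by Audibert and Tsybakov (2007) and Kerkyacharian et al. (2014). Singular kernels were studied, for observations with a density, by Devroye, Györfi and Krzyżak (1998) and Belkin, Rakhlin and Tsybakov (2019).

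## 2. Proof of Theorem 1.

Lemma 1 justifies the benchmarks. Lemmas 2–4 obtain exponential bounds from the maximum principle of potential theory. Lemmas 5–8 construct the examples: a mildly singular kernel lets a minority outvote the majority, and a strongly singular kernel lets one observation decide the vote.

For $\kappa\ge1$ and $0\le t<1$, write $\theta=\operatorname{artanh}t$, $\beta=(\kappa-1)/(\kappa+1)$, and
$$\Phi_\kappa(t)=\log\cosh\theta-\log\cosh\beta\theta,\qquad w_\kappa(t)=1-e^{-\Phi_\kappa(t)}.$$
With $p=(1+t)/2$ and $v=1/(\kappa+1)$,
$$1-w_\kappa(t)=p^v(1-p)^{1-v}+p^{1-v}(1-p)^v.$$
Hence $w_\kappa$ extends to a continuous, increasing, convex function on $[0,1]$, with $w_\kappa(0)=0$.

Define $I_\kappa$ as $I_1$, with $w_\kappa(|m|)$ in place of $w_1(|m|)=1-\sqrt{1-m^2}$. Jensen's inequality, applied to $|m|1_A$, gives
$$I_\kappa(P,\varepsilon)\ge\Phi_\kappa(\varepsilon).\tag{1}$$
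Since $\Phi_\kappa(t)=\int_\beta^1\theta\tanh(u\theta)\,du$ and $ut\le\tanh(u\theta)\le t$, we also have
$$\frac{t^2}{2\kappa}\le\Phi_\kappa(t)\le\frac{2t\operatorname{artanh}t}{\kappa}.\tag{2}$$

For a fixed bounded function $\psi$, let $M(\psi)=Ee^{-Y\psi(X)}$. We shall use the following consequence of the law of large numbers. If $\log(dQ/dP)$ is bounded and $Q^n(D_n)\to1$, then
$$P^n(D_n)\ge\exp\{-nE_Q\log(dQ/dP)-o(n)\}.\tag{3}$$
Here $P$ and $Q$ may depend on $n$, provided that the $Q$-law of $dQ/dP$ does not.

**LEMMA 1.** *(A Bahadur bound.) Let $|m|<1$ $\mu$-almost everywhere. If a rule is weakly consistent under every law with a bounded density with respect to $P$, then*
$$\limsup_n-n^{-1}\log P(L_n-L^*>\varepsilon)\le I_1(P,\varepsilon).$$
*In particular, $\mathcal E_s(K,\varepsilon)\le\Phi_1(\varepsilon)$ for all $K$ and $s$.*

**PROOF OF LEMMA 1.** We use the change of measure of Bahadur (1971). Let $\int_A|m|\,d\mu>\varepsilon$. By monotone approximation we may assume that $\theta=\operatorname{artanh}m$ is bounded and nonzero on $A$. For $u>1$, put
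$$\psi=u\theta1_A,\qquad dQ=e^{-y\psi(x)}dP/M(\psi).$$
Under $Q$ the regression function on $A$ is $\tanh((1-u)\theta)$, whose sign is opposite to that of $m$. By consistency, $\mu(A\setminus A_n)\to0$ in $Q^n$-probability. Thus (3) applies to the event $\int_{A_n}|m|\,d\mu>\varepsilon$. As $u\downarrow1$,
$$E_Q\log(dQ/dP)=-E_QY\psi(X)-\log M(\psi)\to-\log\Big(1-\int_Aw_1(|m|)\,d\mu\Big).$$

For the last assertion, take $\mu$ uniform on a cube, and let $m$ be a constant decreasing to $\varepsilon$. The kernel rule is consistent whenever $X$ has a density (Devroye, 1983, Theorem 2). □

**LEMMA 2.** *(A Chernoff bound for data-dependent functions.) Let $\lambda$ be a probability measure, let $C<\infty$, and let $H_n(x,y)$ be Borel functions with $\sup|H_n|=o(n)$. Let $\Psi_n$ consist of the functions*
$$\psi(y)=\int\chi(x)H_n(x,y)\,\lambda(dx),\quad\text{where }0\le\chi\le1,\quad\sup_y\int\chi(x)|H_n(x,y)|\,\lambda(dx)\le C.$$
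*Let $\eta\ge0$ and $q>0$. Suppose that, on an event $D_n$, some $\psi\in\Psi_n$ satisfies $\sum_iY_i\psi(X_i)\le n\eta$ and $M(\psi)\le q$. Then*
$$\limsup_nn^{-1}\log P(D_n)\le\eta+\log q.$$

**PROOF OF LEMMA 2.** We use Maurey's method of approximation by sampling (Pisier, 1981). Choose $N=o(n)$ with $\sup|H_n|=o(N)$. Draw $Z_1,\dots,Z_N$ from $\lambda$, independently of each other and of the data. For $F\subseteq\{1,\dots,N\}$, let $\psi_F$ be $N^{-1}\sum_{j\in F}H_n(Z_j,\cdot)$, truncated to $[-C,C]$.

Fix $\delta>0$. Let $D_n'$ be the event that some $F$ satisfies $M(\psi_F)\le q+\delta$ and $\sum_iY_i\psi_F(X_i)\le n(\eta+\delta)$. Markov's inequality, given the $Z_j$, yields
$$P(D_n')\le2^Ne^{n(\eta+\delta)}(q+\delta)^n.$$

Now fix data in $D_n$, together with the corresponding $\psi$ and $\chi$. Put each $j$ in $F$ independently with probability $\chi(Z_j)$. Before truncation, $\psi_F(y)$ has mean $\psi(y)\in[-C,C]$ and variance at most $C\sup|H_n|/N$. Hence $E|\psi_F(y)-\psi(y)|\to0$, uniformly in $y$ and in the data.

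Integrate this against $\mu$ and against the empirical measure. Markov's inequality then shows that $P(D_n'\mid\text{data})\ge1/2$ on $D_n$ for large $n$. Thus $P(D_n)\le2P(D_n')$, and we let $\delta\to0$. □

The next lemma is a bounded version of the Gauss variational problem (see Fuglede, 1960).

**LEMMA 3.** *(Equilibrium measures.) Let $k$ be continuous on $(0,\infty)$, with $k(r)=O(r^{-a})$ as $r\to0$, where $0<a<s$. Let $\lambda$ have compact support and satisfy $\lambda(B(x,r))\le Cr^s$ for all $x,r$. For each bounded Borel function $v$ and each $T>0$, there is $\chi$ with $0\le\chi\le T$ such that $U\chi=K*(\chi\lambda)$ is continuous on $R^d$ and, $\lambda$-almost everywhere,*
$$U\chi\le v\ \text{ on }\{\chi>0\},\qquad U\chi\ge v\ \text{ on }\{\chi<T\}.$$

**PROOF OF LEMMA 3.** Summation over dyadic shells gives
$$\sup_y\int_{|x-y|\le r}|x-y|^{-a}\,\lambda(dx)\le C'r^{s-a}.\tag{4}$$
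Therefore $(K-\min(K,j))*\lambda\to0$ uniformly as $j\to\infty$. It follows that $U\chi$ is continuous for bounded $\chi$. By Schur's test, it also follows that the symmetric operator $U$ on $L_2(\lambda)$ is a norm limit of Hilbert–Schmidt operators, and hence compact.

The functional $\int\chi(U\chi-2v)\,d\lambda$ thus attains its minimum on the weakly compact set $\{0\le\chi\le T\}$. The asserted inequalities are the first-order conditions at a minimizer. □

For continuous $k$, let $\kappa(K)$ be the supremum of $K*\gamma(y)$ over all $y$ and all finite, compactly supported measures $\gamma$ for which $K*\gamma$ is finite and continuous on $R^d$ and at most $1$ on the support of $\gamma$. It is at least $1$ and is unchanged by rescaling $K$.

Ugaheri's (1950) weak maximum principle states that $\kappa(K)$ is bounded by a constant depending only on $d$; see also Adams and Hedberg (1996, Section 2.6). Quinn and Verbitsky (2018) use this principle, together with equilibrium measures, to prove weighted norm inequalities.

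**LEMMA 4.** *(Exponential bounds.)*

(a) *If $\mu$ has a density, then $\mathcal E(P,\varepsilon)\ge I_1(P,\varepsilon)$.*

(b) *Let $h=n^{-b+o(1)}$ with $0\le b<1/d$, and put*
$$\alpha=\frac{s(1-bd)}{1-bs}.\tag{5}$$
*Let $k$ be continuous on $(0,\infty)$, with $k(r)=O(r^{-a})$ as $r\to0$ for some $0<a<\alpha$. If $\mu\in\mathcal M_s$, then $\mathcal E(P,\varepsilon)\ge I_{\kappa(K)}(P,\varepsilon)$.*

**PROOF OF LEMMA 4.** Put $\kappa=1$ in (a) and $\kappa=\kappa(K)$ in (b). Fix $0<\delta<1$ and let $\theta=\operatorname{artanh}((1-\delta)m)$. If $um(x)\ge0$, then
$$E(e^{-uY}\mid X=x)=\cosh u-m(x)\sinh u\le\frac{\cosh(\theta(x)-u)}{\cosh\theta(x)}.\tag{6}$$
For all large $n$ and all data, we shall construct $\psi$, bounded by a constant depending only on $\delta$, such that
$$\sum_iY_i\psi(X_i)\le0,\qquad M(\psi)\le1-\int_{A_n}w_\kappa((1-\delta)|m|)\,d\mu+4\delta.\tag{7}$$
We shall also show that $\psi$ is uniformly approximated, to any prescribed accuracy, by members of classes $\Psi_n$ as in Lemma 2. Since $w_\kappa$ is uniformly continuous, the result then follows from Lemma 2 by letting $\delta\to0$. All error terms below are uniform in the data.

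(a) Normalize $\int K=1$. Let $F$ be a ball with $\mu(F^c)<\delta^2$, and put $A=A_n\cap F$. Define
$$\psi(y)=h^{-d}\int_A\theta(x)K((x-y)/h)\,dx.$$
The first part of (7) holds because $\theta S_n\le0$ on $A$.

Let $Z$ have density $K$ and be independent of $(X,Y)$. The law of $(X+hZ,Y)$ tends to $P$ in total variation, by continuity of translation in $L_1$. Hence, by Jensen's inequality,
$$M(\psi)\le E\exp\{-Y(\theta1_A)(X+hZ)\}=M(\theta1_A)+o(1).$$
Now (6) gives the second part of (7).

Replacing $K$ by $\min(K,j)$ changes $\psi$ by at most $\|\theta\|_\infty\int(K-j)_+$. The resulting function has the form required in Lemma 2, with $\lambda$ uniform on $F$, $\chi=1_A$ and $\sup|H_n|=O(h^{-d})=o(n)$.

(b) Choose a compact set $F$ with $\mu(F^c)<\delta^2$, on which $m$ is continuous and $\sup_rr^{-s}\mu(B(x,r))$ is bounded. Then $\mu(F\cap B(y,r))\le Cr^s$ for all $y,r$. Extend $2\theta/(\kappa+1)$ from $F$ to a continuous, compactly supported function $t$, without increasing its supremum norm.

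Put $A=A_n\cap F$, $K_h=K(\cdot/h)$ and $T=h^{-d}\log n$. Since $a<\alpha\le s$, Lemma 3 applies to $K_h$, $\mu|_A$ and $v=1$. Write
$$\gamma=\chi\mu|_A,\qquad\phi=K_h*\gamma,\qquad\psi=K_h*(t\gamma).$$
By continuity, $\phi\le1$ on the support of $\gamma$, so $\phi\le\kappa$ everywhere. Also,
$$\sum_iY_i\psi(X_i)=\int tS_n\,d\gamma\le0.$$

Fix $r_0$ with $k(r_0)>0$. Every cube of diameter $r_0h$ has $\gamma$-mass at most $\kappa/k(r_0)$. This has two consequences.

First, $\gamma(R^d)=O(h^{-d})$, so $\mu(A\cap\{\chi=T\})=O(1/\log n)$. Thus $\phi\ge1$ on $A$, except on a set of $\mu$-measure $o(1)$.

Second, summation over a grid of such cubes gives
$$\sup_y\int_{|x-y|>\sqrt h}K_h(x-y)\,\gamma(dx)\le C\int_{|z|>h^{-1/2}-r_0}k(|z|-r_0)\,dz\to0.$$
Since $t$ is uniformly continuous, $\|\psi-t\phi\|_\infty\to0$.

Apply (6) on $F$ with $u=t\phi=2\theta\phi/(\kappa+1)$. Its right side is at most $1$, because $0\le\phi\le\kappa$. Where $1\le\phi\le\kappa$, it is at most $1-w_\kappa((1-\delta)|m|)$. Outside $F$ we have $e^{|t\phi|}\le2/\delta$, which contributes at most $2\delta$ to $M(t\phi)$. This proves (7).

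Finally, remove the region $|x-y|\le n^{-1/s}$ from the integral defining $\psi$. Note that $n^{-1/s}=o(h)$, and put
$$\eta_n=Th^an^{a/s-1}=n^{b(d-a)+a/s-1+o(1)}.$$
The condition $a<\alpha$ says that the exponent is negative. By (4), the removal changes $\psi$ uniformly by $O(\eta_n)$. What remains has the form required in Lemma 2, with $\lambda=\mu$, weight $1_A\chi/T$, and
$$H_n(x,y)=Tt(x)K_h(x-y)1_{\{|x-y|>n^{-1/s}\}}=O(n\eta_n).\qquad\square$$

In Lemmas 5–7 we assume $s<d$. The label $Y$ is independent of $X$, with constant mean $m\in(0,1)$. For fixed $q\in(0,1)$, write
$$p_n(\mu)=P(\mu\{S_n<0\}>q)=P(L_n-L^*>mq).$$

A *step law* is a law on $[0,1]^d$ whose density is constant on the dyadic cubes of some generation. Let $\mu_n$ be laws indexed by an infinite set of integers, each with a bounded density. We say that they *refine* a law $\mu$ on $[0,1]^d$ if two conditions hold. First, $\mu_n$ and $\mu$ give equal mass to every cell of a partition of $[0,1]^d$ with diameters at most $\ell_n\to0$. Second,
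$$\sup_{x,\ r\le\sqrt{\ell_n}}r^{-s}\mu_n(B(x,r))\to0.\tag{8}$$
Condition (8) is automatic if the densities are uniformly bounded.

**LEMMA 5.** *(Condensation.) Let $\pi_n$ be given numbers. Suppose that every step law is refined by a sequence $\mu_n$ with $p_n(\mu_n)>\pi_n$. Then some $\mu\in\mathcal M_s$ satisfies $p_n(\mu)>\pi_n$ for infinitely many $n$.*

**PROOF OF LEMMA 5.** Put $\|\mu\|=\sup_{x,r}r^{-s}\mu(B(x,r))$, and let $C_0$ exceed its value for the uniform law on $[0,1]^d$. Let $\mathcal D$ be the set of laws on this cube with a bounded density and $\|\mu\|<C_0$. Its weak closure $\mathcal X$ is a compact metrizable space, and $\mathcal X\subseteq\mathcal M_s$ by the portmanteau theorem.

If $\mu_n$ refines $\mu\in\mathcal D$, then $\mu_n\to\mu$ weakly. For $r\ge\sqrt{\ell_n}$,
$$\mu_n(B(x,r))\le\mu(B(x,r+\ell_n))\le\|\mu\|(1+\sqrt{\ell_n})^sr^s.$$
Together with (8), this shows that $\mu_n\in\mathcal D$ eventually. Applying this to dyadic averages, we see that the step laws in $\mathcal D$ are dense in $\mathcal X$.

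For fixed $n$, the function $p_n$ on $\mathcal X$ is lower semicontinuous at every $\mu\in\mathcal D$. Indeed, let $\mu^{(j)}\to\mu$. Use $n+1$ independent Skorokhod couplings to make $X,X_1,\dots,X_n$ converge almost surely, and keep the labels fixed. Since $K$ is continuous almost everywhere and $\mu$ has a density, $S_n^{(j)}(X^{(j)})\to S_n(X)$ almost surely. Fatou's lemma gives
$$\liminf_j\mu^{(j)}\{S_n^{(j)}<0\}\ge\mu\{S_n<0\}\quad\text{almost surely}.$$
A second application gives $\liminf_jp_n(\mu^{(j)})\ge p_n(\mu)$.

Consequently, for every $N$, the union over $n\ge N$ of the interiors of $\{p_n>\pi_n\}$ is dense in $\mathcal X$. Baire's theorem completes the proof. □

For $0<c<1$, a *$c$-configuration* is a pair of bounded probability densities $u_0,u_1$, with disjoint compact supports $F_0,F_1$, such that
$$K*u_1<c\,K*u_0\quad\text{on }F_1.$$
It is *full* if this inequality holds on $F_0$ as well.

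**LEMMA 6.** *(A minority can win.) If a $c$-configuration exists, then $\mathcal E_s(K,\varepsilon)\le\Phi_{1/c}(m)$ whenever $(1+c)\varepsilon<m<1$. If a full one exists, then $\mathcal E_s(K,\varepsilon)\le\Phi_{1/c}(\varepsilon)$.*

**PROOF OF LEMMA 6.** Let $u=(u_1+cu_0)/(1+c)$ and $q=\varepsilon/m$. In the first case put $F=F_1$. In the second put $F=F_0\cup F_1$ and take any $m\in(\varepsilon,1)$. In both cases $\int_Fu>q$. By continuity, $K*(u_1-cu_0)\le-\eta$ on $F$ for some $\eta>0$.

Fix a step law $\mu$ and a large constant $L$. Partition the unit cube into equal dyadic cubes $J$ with side in $[Lh,2Lh)$ and centers $x_J$. Let $\mu_n$ have density
$$\sum_J\mu(J)h^{-d}u((x-x_J)/h).$$
These densities are uniformly bounded, and $\mu_n$ refines $\mu$.

Let $\zeta=1$ on the copies of $F_1$ and $\zeta=-1$ on the copies of $F_0$. Put $\theta=\operatorname{artanh}m$ and $\beta=(1-c)/(1+c)=\int\zeta\,d\mu_n$. Let $P$ be the law with marginal $\mu_n$ and independent labels. Let $Q$ have the same marginal, with
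$$Q(Y=y\mid X=x)=e^{\beta\theta\zeta(x)y}/(2\cosh\beta\theta).$$
Then
$$\log(dQ/dP)=\theta Y(\beta\zeta(X)-1)+\Phi_{1/c}(m).$$
Its $Q$-law does not depend on $n$, and its $Q$-mean is $\Phi_{1/c}(m)$.

Let $x\in x_J+hF$, where $\mu(J)>0$. If $F_0\cup F_1\subseteq B(0,L/4)$, then for large $n$,
$$E_QS_n(x)\le\frac{n\mu(J)\tanh\beta\theta}{1+c}\Big(-\eta+C_\mu\sum_{z\in\mathbb Z^d\setminus\{0\}}k(L|z|/2)\Big).$$
Here $C_\mu$ is the ratio of the largest to the smallest positive value of the density of $\mu$. The sum is $O(L^{-d})$, by comparison with $\int K$. We can therefore fix $L$ so that $E_QS_n(x)\le-\eta'nh^d$ for some $\eta'>0$.

Splitting $K$ at height $j$ gives, uniformly in $x$,
$$E_Q|S_n(x)-E_QS_n(x)|\le C(jnh^d)^{1/2}+Cnh^d\int(K-j)_+.$$
The left side is thus $o(nh^d)$. Hence $Q^n(\mu_n\{S_n<0\}>q)\to1$.

By (3), for each $\delta>0$ and all large $n$,
$$p_n(\mu_n)>\exp\{-n(\Phi_{1/c}(m)+\delta)\}.$$
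Apply Lemma 5 and let $\delta\to0$. In the full case, let $m\downarrow\varepsilon$ as well. □

**LEMMA 7.** *(One observation can win.) Suppose that, along a subsequence, there are $r_n>0$ with*
$$n(hr_n)^s\to\infty,\qquad k(r_n)/(nh^d)\to\infty.$$
*Then the rule is inconsistent for some $P$ with $\mu\in\mathcal M_s$, and $\mathcal E_s(K,\varepsilon)=0$ for $\varepsilon\le1/25$.*

**PROOF OF LEMMA 7.** Take $m=1/2$, $q=0.08$ and $\rho=hr_n/2$. Since $r^dk(r)$ is bounded, the second hypothesis gives $n\rho^d\to0$.

Given a step law $\mu$, divide each of its cubes of positive mass into equal subcubes $J$ of mass $(1+o(1))/n$. Their sides are of exact order $n^{-1/d}$. Obtain $\mu_n$ by spreading the mass of each $J$ uniformly over the concentric ball of radius $\rho$. With $\ell_n=Cn^{-1/d}$, we have
$$\mu_n(B(x,r))\le C'n^{-1}\min\{1,(r/\rho)^d\}\le C'r^s/(n\rho^s),\qquad r\le\ell_n,$$
and $\mu_n(B(x,r))\le C'r^d$ for $r\ge\ell_n$. Thus $\mu_n$ refines $\mu$.

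With probability tending to $1/(4e)$, exactly one $X_i$ falls in the ball containing $X$, and its label is $-1$. It contributes at most $-k(r_n)$ to $S_n(X)$.

If $x\notin J$, $z\in J$, and $y$ lies in the ball of $J$, then $|x-z|\le(1+4\sqrt d)|x-y|$ for large $n$. The expected total weight of the observations in the other balls is therefore at most
$$n\sup_x\int k\Big(\frac{|x-z|}{(1+4\sqrt d)h}\Big)\,\mu(dz)=O(nh^d)=o(k(r_n)).$$
It follows that $E\mu_n\{S_n<0\}\ge1/(4e)-o(1)>0.09$, and so $p_n(\mu_n)>0.01$, far enough along the subsequence. Apply Lemma 5, noting that $mq=1/25$. □

Let $U,U'$ be independent and uniform on the unit sphere. Then $|U-U'|^2/4$ has the beta distribution with both parameters equal to $(d-1)/2$. For $0\le a<d-1$, this gives
$$W(a):=E|U-U'|^{-a}=\frac{2^{d-2-a}\,\Gamma(d/2)\,\Gamma((d-1-a)/2)}{\sqrt\pi\,\Gamma(d-1-a/2)}.\tag{9}$$
In particular, $W(0)=W(d-2)=1$. By strict convexity, $W<1$ on $(0,d-2)$.

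**LEMMA 8.** *(Two concentric spheres.)*

(a) *If $0<a<d-2$ and $r^ak(r)$ is bounded, then a $c$-configuration exists for every $c\in(W(a),1)$.*

(b) *If $k(r)=o(r^{2-d})$ as $r\to0$, then a full $c$-configuration exists for some $c<1$.*

**PROOF OF LEMMA 8.** In (b), put $a=d-2$. Let
$$V(r,R)=Ek(|rU-RU'|).$$
This is the potential, at a point of norm $R$, of the uniform law on the sphere of radius $r$. It is continuous on $(0,\infty)^2$ by dominated convergence, since $|rU-RU'|$ has no atoms and is at least $\sqrt{rR}\,|U-U'|$.

We take $u_0$ and $u_1$ uniform on thin shells around distinct radii $r$ and $R$. By continuity, it suffices in (a) to obtain $V(R,R)<cV(r,R)$. In (b), taking $c$ close to $1$, it suffices to obtain
$$V(R,R)<V(r,R)<V(r,r).\tag{10}$$

Put $v(r)=r^ak(r)$ and $v^*=\sup v$. Since $k$ is monotone, $v^*$ is also the supremum over the continuity points of $k$. We have
$$R^aV(R,R)=E\{|U-U'|^{-a}v(R|U-U'|)\}\le W(a)v^*.\tag{11}$$
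For (a), choose a continuity point $R$ with $cv(R)>W(a)v^*$. Then $V(R,R)<ck(R)$, while $V(r,R)\to k(R)$ as $r\to0$.

In (b), $v$ tends to $0$ at both $0$ and $\infty$. Hence $\{v\ge v^*/2\}\subseteq[R_1,R_2]$ for some $0<R_1<R_2$. For $R\le R_2$, we have $v(R|U-U'|)<v^*/2$ on the event $|U-U'|<R_1/R_2$. Since $W(a)=1$, the bound in (11) improves to $(1-\eta)v^*$, with $\eta>0$ independent of such $R$. Consequently, $V(R,R)<k(R)$ at some continuity point $R$.

If $k(R)<k(0+)$, then (10) holds for small $r$, because $V(r,r)\to k(0+)$.

Otherwise, there is $R_0>0$ such that $k=k(0+)<\infty$ on $(0,R_0)$ and $k<k(0+)$ on $(R_0,\infty)$. For $r=R_0/4$ and $R=3R_0/4$,
$$V(R,R)<V(r,R)=V(r,r)=k(0+).$$
Increasing $R$ slightly gives (10). □

**PROOF OF THEOREM 1.** Part (i) is Lemma 4(a).

For (ii), note that $G(x)=O(|x|^{2-d})$ and that $\Delta G=G\ge0$ away from the origin. If $\gamma$ has compact support, then $G*\gamma$ is subharmonic off that support and vanishes at infinity. If it is also continuous, its maximum is attained on the support. This classical maximum principle gives $\kappa(G)=1$. Apply Lemma 4(b) with $b=0$ and $a=d-2$.

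Part (iii) follows from Lemmas 8(b) and 6, since $\Phi_{1/c}(\varepsilon)<\Phi_1(\varepsilon)$ for $c<1$.

For (iv), it suffices to take $s=d-2$, since $\mathcal M_s$ grows as $s$ decreases. By (iii), we may assume that $k(r)\ge c_0r^{2-d}$ along a sequence $r\to0$, where $c_0>0$.

The numbers $x_n=nh_n^{d-1}$ tend to infinity and satisfy $x_{n+1}\le2x_n$. For each $r$ in the sequence, let $n$ be the first index with $x_n\ge r^{2-d}$. Then $n\to\infty$, and eventually $x_n\le2r^{2-d}$. Hence
$$n(hr)^{d-2}\ge1/h\to\infty,\qquad k(r)/(nh^d)\ge c_0/(2h)\to\infty.$$
Lemma 7 gives $\mathcal E_s(K,\varepsilon)=0$. □

## 3. Polynomial bandwidths and the size of the loss.

Suppose now that $h=n^{-b+o(1)}$. The number $\alpha$ in (5) is the critical order of singularity for consistency on $\mathcal M_s$, and it determines what the best kernel can achieve. Define
$$\Lambda(\sigma)=\frac{(2-\sigma)^{2-\sigma}}{(4-4\sigma)^{1-\sigma}}.$$
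On $[2/3,1]$, this function decreases continuously from $4/3$ to $1$.

**THEOREM 2.** *Let $h=n^{-b+o(1)}$ with $0\le b<1/d$. Let $0<s\le d$ and $0<\varepsilon\le1/25$.*

(i) *If $s>(d-2)/(1-2b)$, then $G$ is efficient on $\mathcal M_s$. If $s<(d-2)/(1-2b)$, then $\mathcal E_s(K,\varepsilon)<\Phi_1(\varepsilon)$ for every kernel.*

(ii) *Put $\sigma=\max(\alpha/d,2/3)$. There is an absolute constant $C$ such that*
$$\frac{\varepsilon^2}{Cd\log d}\,\Lambda(\sigma)^{-d/2}\ \le\ \sup_K\mathcal E_s(K,\varepsilon)\ \le\ Cd\,\varepsilon^2\,\Lambda(\sigma)^{-d/2}.$$

For an individual singular kernel, the exponent can be identified exactly.

**THEOREM 3.** *Let $h=n^{-b+o(1)}$ with $0\le b<1/d$, and let $0<s<d$. Suppose that $k$ is continuous on $(0,\infty)$ and unbounded, and that $k(r)=O(r^{-a})$ as $r\to0$ for some $0<a<\alpha$. Then*
$$\mathcal E_s(K,\varepsilon)=\Phi_{\kappa(K)}(\varepsilon),\qquad0<\varepsilon<1.$$

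**REMARK 1.** For $b=0$ we have $\alpha=s$, and there are three regimes. For $s\le2d/3$, the best exponent is $\varepsilon^2(3/4)^{d/2}$, up to polynomial factors in $d$. Beyond $2d/3$, the loss decreases according to $\Lambda(s/d)^{d/2}$. Beyond $d-2$, there is no loss.

Bounded kernels never leave the first regime. Lemmas 6 and 8(a), with $a=2d/3$ and (13) below, give $\mathcal E_s(K,\varepsilon)\le C\varepsilon^2(3/4)^{d/2}$ for every $s<d$, when $d>6$ and $\varepsilon\le1/25$.

**REMARK 2.** Since the exponents are lower limits, our examples give slow decay for infinitely many $n$. This is what rules out a better bound valid for all $n\ge n_0$. We have not treated nonradial or signed kernels, or the boundary case $s=(d-2)/(1-2b)$ with $b>0$.

**LEMMA 9.** *(Nearly optimal kernels.) Let $0<a<d$, and let*
$$k(r)=r^{-a}(1+r^2)^{-d/2},\qquad D=\Lambda(\max(a/d,2/3))^{d/2}.$$
*Then $\kappa(K)\le e^2+(1+2d\log d)D$.*

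**PROOF OF LEMMA 9.** Let $\omega$ be a probability measure on $\{|x|\le R\}$, with characteristic function $\hat\omega$. Let $p_v$ be the centered normal density with covariance $2v$ times the identity. For $v>0$ and $0\le\tau<1$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}e^{-2v(1-\tau)R^2}&\le\Big(\int\hat\omega\,p_{v(1-\tau)}\Big)^2\le\int\frac{p_{v(1-\tau)}^2}{p_v}\int|\hat\omega|^2p_v\\&=(1-\tau^2)^{-d/2}\iint e^{-v|x-y|^2}\,\omega(dx)\,\omega(dy).\end{aligned}$$

Take $\tau=\sigma/(2-\sigma)$, where $\sigma=\max(a/d,2/3)$, and put $r_0=R\sqrt{2-2\tau}\le R$. Since $\log k(r)$ is a decreasing convex function of $r^2$, there is $v>0$ such that $k(r)\ge k(r_0)e^{-v(r^2-r_0^2)}$ for all $r$. Since $r^ak(r)$ is decreasing, we obtain
$$\iint K(x-y)\,\omega(dx)\,\omega(dy)\ge(1-\tau^2)^{d/2}(2-2\tau)^{-a/2}k(R)=k(R)/D.$$
Let $\gamma$ be as in the definition of $\kappa(K)$. Applying this bound to the normalized restriction of $\gamma$ to a ball gives
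$$\gamma\{x:|x-y|\le R\}\le D/k(R)\quad\text{for all }y,R.\tag{12}$$

Let $y$ be at distance $\rho>0$ from the support of $\gamma$, and let $x_0$ be a nearest point of the support. The function $r^{2d}k(r)$ is increasing. If $|x-y|>d\rho$, then $|x-x_0|\le(1+1/d)|x-y|$, so $K(x-y)\le e^2K(x-x_0)$. These points contribute at most $e^2$ to $K*\gamma(y)$. By (12), the remaining points contribute at most
$$\int_0^{k(\rho)}\frac{D\,dt}{\max(t,k(d\rho))}=D\Big(1+\log\frac{k(\rho)}{k(d\rho)}\Big)\le D(1+2d\log d).\qquad\square$$

**PROOF OF THEOREM 2.** Suppose first that $r^ak(r)$ is unbounded for some $a\in(\alpha,d)$. Then $s<d$, and $k(r)\ge r^{-a}$ along a sequence $r\to0$. Since $a>\alpha$, we can choose $p$ with
$$(1-bd)/a<p<1/s-b.$$
For $n=\lceil r^{-1/p}\rceil$,
$$n(hr)^s=n^{1-s(b+p)+o(1)}\to\infty,\qquad k(r)/(nh^d)\ge n^{ap-1+bd+o(1)}\to\infty.$$
By Lemma 7, such a kernel is inconsistent on $\mathcal M_s$ and has $\mathcal E_s(K,\varepsilon)=0$.

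(i) The numbers $s-(d-2)/(1-2b)$ and $\alpha-(d-2)$ have the same sign. If they are positive, apply Lemma 4(b) to $G$. If they are negative, choose $a\in(\alpha,d-2)$. Either $r^ak(r)$ is unbounded and the exponent is zero, or Theorem 1(iii) applies.

(ii) The lower bound follows from Lemmas 4(b) and 9, together with (1) and (2), by letting $a\uparrow\alpha$.

For the upper bound, write $\xi=d-a$, so that
$$\Lambda(a/d)^{d/2}=(1+\xi/d)^{(d+\xi)/2}\{d/(4\xi)\}^{\xi/2}.$$
This is at most $Cd$ when $0\le\xi\le2$. Hence, if $\sigma d\ge d-2$, it suffices to use $\mathcal E_s(K,\varepsilon)\le\Phi_1(\varepsilon)\le\varepsilon^2$. When $\xi\ge2$, Stirling's formula in (9) gives
$$W(a)\le C\,(d/\xi)\,\Lambda(a/d)^{-d/2}.\tag{13}$$

If $\sigma d<d-2$, take $a\in(\sigma d,d-2)$. By the first paragraph, we may assume that $r^ak(r)$ is bounded. Lemma 8(a), Lemma 6 with $m=3\varepsilon$, and (2) give
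$$\mathcal E_s(K,\varepsilon)\le20W(a)\varepsilon^2.$$
Apply (13) and let $a\downarrow\sigma d$. □

**PROOF OF THEOREM 3.** Lemma 4(b) and (1) give the lower bound. If $\kappa(K)=1$, Lemma 1 gives the upper bound. Otherwise, by Lemma 6, it suffices to construct a full $(1/\kappa')$-configuration for every $\kappa'\in(1,\kappa(K))$.

After a translation, there is a measure $\gamma$ with compact support $F$ and continuous potential such that $K*\gamma\le1$ on $F$ and $K*\gamma(0)>\kappa'$. After mollifying $\gamma$ and dividing it by a number slightly greater than $1$, we may assume that it has a bounded density. Clearly $0\notin F$.

Apply Lemma 3 with Lebesgue measure on $F$ and $v=K1_F$. We obtain a measure $\nu$ on $F$ with density $\chi\le T$. By continuity, $K*\nu\le K$ on the support of $\nu$.

If $k(r_0)>0$, every cube of diameter $r_0$ has $\nu$-mass at most $\max_FK/k(r_0)$. Hence $\nu(F)$ is bounded independently of $T$, and $\{\chi=T\}$ has Lebesgue measure $O(1/T)$. Almost everywhere on the rest of $F$, we have $K*\nu\ge K$. Thus, for large $T$,
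$$\nu(F)\ge\int K*\gamma\,d\nu=\int K*\nu\,d\gamma\ge\int K\,d\gamma-O(1/T)>\kappa'.$$

Let $u_1$ be the density of $\nu/\nu(F)$. On its compact support $F_1$, we have $0<K*u_1<K/\kappa'$. Let $u_0$ be uniform on $\{|x|\le r\}$.

As $r\to0$, $K*u_0\to K$ uniformly on $F_1$. On the support of $u_0$, we have $K*u_0\ge k(2r)\to\infty$, while $K*u_1$ stays bounded. For small $r$, the pair $u_0,u_1$ is therefore a full $(1/\kappa')$-configuration. □

## REFERENCES

ADAMS, D. R. and HEDBERG, L. I. (1996). *Function Spaces and Potential Theory.* Springer, Berlin.

AUDIBERT, J.-Y. and TSYBAKOV, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

BAHADUR, R. R. (1971). *Some Limit Theorems in Statistics.* SIAM, Philadelphia.

BELKIN, M., RAKHLIN, A. and TSYBAKOV, A. B. (2019). Does data interpolation contradict statistical optimality? *Proc. Mach. Learn. Res.* **89** 1611–1619.

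DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

DEVROYE, L. (1991). Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics* (G. Roussas, ed.) 31–44. Kluwer, Dordrecht.

DEVROYE, L., GYÖRFI, L. and KRZYŻAK, A. (1998). The Hilbert kernel regression estimate. *J. Multivariate Anal.* **65** 209–227.

DEVROYE, L., GYÖRFI, L. and LUGOSI, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

DEVROYE, L. and KRZYŻAK, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* **23** 71–82.

DEVROYE, L. and WAGNER, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8** 231–239.

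FUGLEDE, B. (1960). On the theory of potentials in locally compact spaces. *Acta Math.* **103** 139–215.

KERKYACHARIAN, G., TSYBAKOV, A. B., TEMLYAKOV, V., PICARD, D. and KOLTCHINSKII, V. (2014). Optimal exponential bounds on the accuracy of classification. *Constr. Approx.* **39** 421–444.

LOUANI, D. (2000). Large deviations for the $L_1$-distance in kernel density estimation. *J. Statist. Plann. Inference* **90** 177–182.

MATTILA, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge Univ. Press.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique, Palaiseau.

QUINN, S. and VERBITSKY, I. E. (2018). A sublinear version of Schur's lemma and elliptic PDE. *Anal. PDE* **11** 439–466.

SPIEGELMAN, C. and SACKS, J. (1980). Consistent window estimation in nonparametric regression. *Ann. Statist.* **8** 240–246.

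UGAHERI, T. (1950). On the general potential and capacity. *Japan. J. Math.* **20** 37–43.
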